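# A SHORT PROOF OF THE MINIMUM PRINCIPLE FOR SPECIAL INTEGRAL PROCESSES

Claude

*Autonomous unpublished manuscript*

A short proof is given of W. H. Schmidt's minimum principle for integral processes in Banach spaces whose control enters at the outer time variable. As in his paper, the control set is convex, the data are continuously differentiable in state and control, and Fredholm kernels satisfy a smallness condition along the optimal process. The proof uses one geometric series, one contraction and one varied control for each comparison value. It covers piecewise continuous and continuous controls, and Volterra processes without the smallness condition.

## 1. INTRODUCTION

We consider the problem

$$F(x,u)=\int_0^T g(t,x(t),u(t))\,dt=\min! \tag{1}$$

for the process

$$x(s)=h(s)+\int_0^T f(s,t,x(t),u(s))\,dt,\qquad 0\le s\le T. \tag{2}$$

The control in (2) is evaluated at $s$, not at the variable of integration. J. Pelczewski [9] studied such problems in $L_2$. W. H. Schmidt [10, Theorems 1–5] obtained a minimum principle for nonlinear Fredholm and Volterra processes in Banach spaces. He verifies the hypotheses of an abstract theorem of L. Bittner [3] in spaces that depend on a small time interval. He then inverts the linearized equation by a resolvent kernel, extracts the adjoint function from that kernel, and contracts the interval to a point.

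The other customary route differentiates the control-to-state map, solves the linearized equation, passes to the adjoint and localizes. For finite-dimensional processes with the control at the variable of integration, compare [1, 4]. An elementary proof of the maximum principle for Volterra equations is given in [5].

We prove Theorems 1–5 of [10] under their original hypotheses. We use no abstract multiplier rule, implicit function theorem or resolvent kernel, and we never solve the linearized equation. Two observations replace these tools.

- A suitably scaled variation of the control of order $\varepsilon$ has a state within distance $\varepsilon$ of the optimal one. Nothing more about this state is needed, because the adjoint equation removes it from the cost to first order.
- The amount by which the minimum principle fails can itself serve as the amplitude of the variation. The cost then falls at a rate proportional to the integral of its square. So nothing has to be localized, and one function space serves throughout.

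The individual devices have earlier sources. Differentiating a cost from a mere Lipschitz bound on the state is the method of K. Ito, K. Kunisch and G. Peichl [7] in shape optimization. The contraction is the first step of the usual proof of the implicit function theorem [6, Ch. X]. Weighting a change by the positive part of its gain recalls J. Nash [8], and the exponential weight in Section 5 is due to A. Bielecki [2]. The contribution of this note is their combination into a short proof.

Apart from elementary calculus, we quote only three facts:

- A contraction of a closed ball of a Banach space into itself has a fixed point.
- A bound for the derivative on a convex set is a Lipschitz constant there (the mean value inequality).
- The order of integration of piecewise continuous functions may be exchanged.

## 2. THE PROBLEM

Let $E,S$ be real Banach spaces and $I=[0,T]$. Let $U\subseteq U_0\subseteq S$, with $U$ convex and $U_0$ open. The maps

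$$g:I\times E\times U_0\to\mathbb R,\qquad f:I\times I\times E\times U_0\to E$$

are continuous and have continuous partial Fréchet derivatives $g_e,g_u,f_e,f_u$ with respect to $e\in E$ and $u\in U_0$.

For a Banach space $Z$, let $PCL(I,Z)$ consist of the functions $I\to Z$ that have finitely many discontinuities, possess one-sided limits, are left continuous on $]0,T]$ and are continuous at $0$. We write $|\cdot|$ for the norms of vectors and operators, $\|y\|=\sup_t|y(t)|$ and $\|y\|_1=\int_0^T|y(t)|\,dt$.

Let $h\in PCL(I,E)$. A pair $(x,u)$ is admissible if it satisfies (2) and

$$x\in PCL(I,E),\qquad u\in PCL(I,S),\qquad u(I)\subseteq U. \tag{3}$$

One-sided limits of controls are understood to lie in $U_0$, as in [10], where the data are evaluated at these limits. Requiring them to lie in $U$ would change nothing in Theorems 1–3.

Let $(\hat x,\hat u)$ be optimal. A hat on $f$ or its derivatives means evaluation at $(s,t,\hat x(t),\hat u(s))$. A hat on $g$ or its derivatives means evaluation at $(t,\hat x(t),\hat u(t))$. In Sections 2–4 we assume, as in [10],

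$$q:=\sup_{s\in I}\int_0^T|\hat f_e(s,t)|\,dt<1. \tag{4}$$

Let $\Sigma$ be the finite set of discontinuities of $h,\hat x,\hat u$. Let $X(Z)$ be the space of functions in $PCL(I,Z)$ that are continuous outside $\Sigma$. Cutting $I$ at $\Sigma$ gives a disjoint union $\Omega$ of compact intervals, and $X(Z)$ is just the Banach space $C(\Omega,Z)$. Integrating a continuous function on $\Omega\times\Omega$ in one variable gives a continuous function of the other. Hence all the integrals with a parameter below belong to spaces $X(Z)$.

The arguments of the hatted functions range over compact sets as $s,t$ run through $\Omega$. Thus $M:=\sup|\hat f_e|$ is finite, and for small $r$ all closed balls of radius $r$ about the values of $\hat u$ lie in $U_0$.

Let $\omega(r)$ be $T$ times the supremum of the changes, in norm, of $f_e,f_u,g_e,g_u$ when the state and control entries of these arguments are each shifted by at most $r$. Then $\omega(r)\to0$ as $r\to0$. Otherwise one of the derivatives would differ by at least a fixed amount along two sequences whose distance tends to $0$, one of them in a compact set. Passing to a convergent subsequence would contradict continuity.

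Put

$$(Kz)(s)=\int_0^T\hat f_e(s,t)z(t)\,dt,\qquad B(s)=\int_0^T\hat f_u(s,t)\,dt,\qquad (Bw)(s)=B(s)w(s).$$

By (4), $\|Kz\|\le q\|z\|$. For $z\in X(E)$ and small $w\in X(S)$, the pair $(\hat x+z,\hat u+w)$ satisfies (2) exactly when

$$z=Kz+Bw+R(z,w), \tag{5}$$

where

$$R(z,w)(s)=\int_0^T\big[f(s,t,\hat x(t)+z(t),\hat u(s)+w(s))-\hat f(s,t)-\hat f_e(s,t)z(t)-\hat f_u(s,t)w(s)\big]dt .$$

Clearly $R(0,0)=0$. If $z,z',w,w'$ have norms at most $r$, the mean value inequality applied under the integral sign gives

$$\|R(z,w)-R(z',w')\|\le\omega(r)\big(\|z-z'\|+\|w-w'\|\big), \tag{6}$$

$$\Big|F(\hat x+z,\hat u+w)-F(\hat x,\hat u)-\int_0^T(\hat g_ez+\hat g_uw)\,dt\Big|\le 2r\,\omega(r). \tag{7}$$

## 3. NECESSARY OPTIMALITY CONDITIONS

**LEMMA 1.** The adjoint equation

$$\psi(t)=\int_0^T\psi(s)\hat f_e(s,t)\,ds-\hat g_e(t),\qquad t\in I, \tag{8}$$

has exactly one solution $\hat\psi$ in $PCL(I,E^*)$, and $\hat\psi\in X(E^*)$.

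P r o o f. Denote the integral in (8) by $(A\psi)(t)$. The operator $A$ maps $PCL(I,E^*)$ into $X(E^*)$. We have $\|A\psi\|\le M\|\psi\|_1$ and, by exchanging the integrations, $\|A\psi\|_1\le q\|\psi\|_1$. Hence

$$\|A^n\psi\|\le Mq^{n-1}\|\psi\|_1,\qquad n\ge1 .$$

So $\hat\psi=-\sum_{n\ge0}A^n\hat g_e$ converges in $X(E^*)$ and solves (8). The difference of two solutions is fixed by every $A^n$ and therefore vanishes. ∎

Define $p\in X(S^*)$ by

$$p(t)=\hat g_u(t)-\hat\psi(t)B(t). \tag{9}$$

**LEMMA 2.** Let $w\in X(S)$ satisfy $\|w\|\le1$ and $\|Bw\|<1-q$. For every small $\varepsilon>0$ there is $z\in X(E)$ with $\|z\|\le\varepsilon$ such that $(\hat x+z,\hat u+\varepsilon w)$ satisfies (2) and

$$F(\hat x+z,\hat u+\varepsilon w)-F(\hat x,\hat u)=\varepsilon\int_0^Tp\,w\,dt+o(\varepsilon). \tag{10}$$

P r o o f. Consider the map $z\mapsto Kz+\varepsilon Bw+R(z,\varepsilon w)$ on the ball $\|z\|\le\varepsilon$ of $X(E)$. By (6), its values have norm at most $\varepsilon\,(q+\|Bw\|+2\omega(\varepsilon))$, and it has Lipschitz constant $q+\omega(\varepsilon)$. For small $\varepsilon$ it is therefore a contraction of the ball into itself. Let $z$ be its fixed point. By (5), the pair $(\hat x+z,\hat u+\varepsilon w)$ satisfies (2).

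Apply (8) to $z(t)$, integrate, and exchange the integrations. This gives

$$\int_0^T\hat g_ez\,dt=\int_0^T\hat\psi\,(Kz-z)\,dt=-\varepsilon\int_0^T\hat\psi Bw\,dt-\int_0^T\hat\psi\,R(z,\varepsilon w)\,dt .$$

By (6), the last integral has modulus at most $2\varepsilon\omega(\varepsilon)\|\hat\psi\|_1$. Substituting into (7) with $r=\varepsilon$ yields (10). ∎

Now fix $v\in U$ and put

$$\varphi(t)=\max\{0,\;p(t)(\hat u(t)-v)\},\qquad w(t)=c\,\varphi(t)\,(v-\hat u(t)). \tag{11}$$

Then $\varphi\in X(\mathbb R)$, $w\in X(S)$ and $pw=-c\varphi^2$. Choose $c>0$ so small that $c\varphi\le1$ and Lemma 2 applies to $w$. For $0<\varepsilon\le1$, each value of $\hat u+\varepsilon w$ is a convex combination of $\hat u(t)$ and $v$. So the pairs given by Lemma 2 are admissible, and optimality gives

$$0\le-\varepsilon c\int_0^T\varphi(t)^2dt+o(\varepsilon).$$

Thus $\int_0^T\varphi^2dt=0$. Since $\varphi$ is continuous on $\Omega$, it vanishes identically. This proves the main result.

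**THEOREM 1.** Let $(\hat x,\hat u)$ be optimal for (1), (2), (3), with $U$ convex, the data as in Section 2, and (4) satisfied. Let $\hat\psi$ be the unique solution of (8) in $PCL(I,E^*)$. Then, for every $\tau\in I$,

$$\Big[\hat g_u(\tau)-\hat\psi(\tau)\int_0^T\hat f_u(\tau,t)\,dt\Big]\hat u(\tau)=\min_{v\in U}\Big[\hat g_u(\tau)-\hat\psi(\tau)\int_0^T\hat f_u(\tau,t)\,dt\Big]v. \tag{12}$$

**REMARK 1.** This contains Theorem 2 of [10]. The separated case $f=f^1(s,t,e)+f^2(s,t,u)$, in which $f_e=f^1_e$ and $f_u=f^2_u$, is Theorem 1 of [10]. Both are stated there for almost every $\tau$. Our proof uses optimality only among pairs in $X(E)\times X(S)$ that are uniformly close to $(\hat x,\hat u)$.

**Example** (from [9], as quoted in [10]). Minimize $\int_0^1(3x_1+2x_2+u_1+2u_2)\,dt$ subject to $|u_i|\le\alpha_i$ and

$$x_1(s)=\tfrac12\int_0^1x_1\,dt+2u_1(s),\qquad x_2(s)=\tfrac13\int_0^1x_2\,dt+u_2(s).$$

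Here $\hat\psi=(-6,-3)$, $B=\operatorname{diag}(2,1)$ and $p=(13,5)$. So (12) gives $\hat u=(-\alpha_1,-\alpha_2)$. The opposite signs appear in [10]. Integrating the process equations shows that the cost equals $\int_0^1(13u_1+5u_2)\,dt$, which confirms the signs found here.

## 4. CONTINUOUS CONTROLS

If $h,\hat x,\hat u$ are continuous, then $\Sigma$ is empty and every comparison pair in Section 3 is continuous. The same proof therefore gives Theorem 3 of [10].

**THEOREM 2.** Let $U$ be convex, the data as in Section 2, and $h$ continuous. Suppose $(\hat x,\hat u)$ is optimal among the continuous admissible pairs and satisfies (4). Then $\hat\psi$ is continuous and (12) holds for every $\tau\in I$.

**REMARK 2.** Suppose that only continuous controls are admitted, but $h$ has jumps. Multiply $w$ in (11) by $\beta(t)=\operatorname{dist}(t,\Sigma)/T$. The product is continuous, and the argument gives $\int_0^T\beta\varphi^2dt=0$. So again $\varphi=0$, and (12) holds.

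## 5. VOLTERRA INTEGRAL PROCESSES

We now drop (4) and replace (2) by

$$x(s)=h(s)+\int_0^sf(s,t,x(t),u(s))\,dt+\int_0^Tk(s,t,u(s))\,dt, \tag{13}$$

where $k:I\times I\times U_0\to E$ and $k_u$ are continuous. Put

$$B(s)=\int_0^s\hat f_u(s,t)\,dt+\int_0^Tk_u(s,t,\hat u(s))\,dt .$$

The adjoint equation becomes

$$\psi(t)=\int_t^T\psi(s)\hat f_e(s,t)\,ds-\hat g_e(t). \tag{14}$$

Suppose first that $q:=\sup_s\int_0^s|\hat f_e(s,t)|\,dt<1$. Restrict the integrals defining $K$, $A$ and $R$ to the triangle $t\le s$. Add to $R$ the first-order remainder of the $k$-term, and add to $\omega$ the corresponding modulus of $k_u$. Integrals of continuous functions on $\Omega\times\Omega$ over $t\le s$ still depend continuously on the free variable in $\Omega$. Hence (5)–(7) and both estimates for $A$ remain valid, and Sections 3 and 4 apply word for word.

In general, choose $\lambda>M$ and take $\exp(-\lambda t)x(t)$ as the new state. The new problem has the same form, with data

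$$\exp(-\lambda s)h(s),\quad \exp(-\lambda s)f(s,t,\exp(\lambda t)e,u),\quad \exp(-\lambda s)k(s,t,u),\quad g(t,\exp(\lambda t)e,u).$$

Its linearized kernel is $\exp(-\lambda(s-t))\hat f_e(s,t)$, so its constant $q$ is at most $M/\lambda<1$. A function $\psi$ solves (14) exactly when $\exp(\lambda t)\psi(t)$ solves the new adjoint equation. Since $B(t)$ is replaced by $\exp(-\lambda t)B(t)$, the function $p$ is unchanged. We obtain:

**THEOREM 3.** Let $U$ be convex and the data as in Section 2 and above, with no smallness condition. If $(\hat x,\hat u)$ is optimal for (1), (13), (3), then (14) has a unique solution $\hat\psi\in PCL(I,E^*)$, and

$$[\hat g_u(\tau)-\hat\psi(\tau)B(\tau)]\,(v-\hat u(\tau))\ge0\qquad\text{for all }v\in U,\ \tau\in I .$$

The same holds if only continuous controls are admitted.

The case $k=0$ is Theorem 4 of [10]. The case in which $f$ does not depend on $u$ is its Theorem 5.

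## 6. OUTLOOK

1. The lemmas do not use the convexity of $U$. Keep the other hypotheses of Theorem 1. Suppose that $d\in S$, $\tau\in I$ and $\mu,\varepsilon_0>0$ are such that $\hat u(t)+\varepsilon d\in U$ for all $t\in I$ with $|t-\tau|\le\mu$ and all $0\le\varepsilon\le\varepsilon_0$. Take

$$\beta(t)=\max\{0,\mu-|t-\tau|\},\qquad \varphi(t)=\max\{0,-p(t)d\},\qquad w=c\beta\varphi d,$$

with $c>0$ small. Lemma 2 gives $\int_0^T\beta\varphi^2dt=0$, and hence $p(\tau)d\ge0$. This is Theorem 6 of [10].

2. In Theorem 1, let $\hat x,\hat u$ be continuously differentiable and let $g_t$ exist and be continuous. By (12), the function $s\mapsto p(\tau)\hat u(s)$ is minimal at $s=\tau$. So $p(\tau)\hat u'(\tau)=0$ for $0<\tau<T$. Integrating the derivative of $\hat g$ then gives

$$\hat g(T)=\hat g(0)+\int_0^T\big(\hat g_t+\hat g_e\hat x'+\hat\psi B\hat u'\big)\,dt,$$

which is Theorem 7 of [10].

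3. The closing result of [10], Theorem 8, concerns a different problem, with a terminal constraint $x(T)\in E_T$. It calls for an additional separation argument and is not treated here.

## REFERENCES

[1] Belbas S. A., Optimal control of second-order integral equations, arXiv:1904.06561 (2019).

[2] Bielecki A., Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III, 4 (1956), 261–264.

[3] Bittner L., Necessary optimality conditions for a model of optimal control processes, Banach Center Publ., 1 (1976), 25–32.

[4] Bonnans J. F., de la Vega C., Dupuis X., First and second order optimality conditions for optimal control problems of state constrained integral equations, arXiv:1205.3614 (2012).

[5] Carlson D. A., An elementary proof of the maximum principle for optimal control problems governed by a Volterra integral equation, J. Optim. Theory Appl., 54 (1987), 43–61.

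[6] Dieudonné J., Foundations of Modern Analysis, New York 1960.

[7] Ito K., Kunisch K., Peichl G. H., Variational approach to shape derivatives, ESAIM Control Optim. Calc. Var., 14 (2008), 517–539.

[8] Nash J., Non-cooperative games, Ann. of Math., 54 (1951), 286–295.

[9] Pelczewski J., On an optimization problem described by some integral equations, Acta Univ. Lodz., Folia Math., 2 (1987), 67–79.

[10] Schmidt W. H., Necessary optimality conditions for special integral processes, Acta Univ. Lodz., Folia Math., https://dspace.uni.lodz.pl/handle/11089/15497.
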